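\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\rplus}{\mathbb{R}_+}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}
\begin{frontmatter}

\title{Adaptive control of reaction-diffusion PDEs with approximated gain kernels:\\ a short stability proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In adaptive backstepping the gain kernel changes with the parameter estimate, and a neural operator can supply it online. Bhan, Shi and Krstic gave a theorem of global stability and uniform regulation for such a scheme, applied to a one-dimensional reaction-diffusion equation whose unknown reaction coefficient has a known bound. We give a short, self-contained proof. As in their work, the closed-loop solution is taken as given, the adaptation gain is small, and the approximate kernel satisfies the homogeneous boundary condition of the kernel PDE, with small errors in its values, its time derivative and the other kernel equations. We treat the exact kernel as a power series in the coefficient, so that one estimate bounds both the kernel and its rate of change. Uniform regulation is then read off the sine series of the target state, without an $H^1$ energy estimate, Agmon's inequality or Barbalat's lemma. The proof gives the original constants in the stability estimate and relaxes the threshold in the smallness condition from $1/4$ to $\pi^2$.
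\end{abstract}

\end{frontmatter}

\section{Introduction}

Neural operators (NOs) were brought into PDE backstepping in \cite{bypass} to replace the numerical solution of the gain kernel equations. They are particularly useful in adaptive control, where each parameter estimate calls for a new kernel. For a reaction-diffusion plant with a known bound on its unknown coefficient, the main theorem of Bhan, Shi and Krstic \cite[Theorem~4]{bsk} states that classical closed-loop solutions are bounded, obey a global stability estimate, and have a state that tends to zero uniformly in space, provided the kernel error and the adaptation gain are below explicit thresholds.

The proof in \cite{bsk} quotes one successive approximation argument for the kernel, runs a second for its time derivative, and bounds that derivative by Wendroff's two-dimensional inequality. It then uses the inverse kernel, a Lyapunov estimate, an $H^1$ energy estimate, a further bound on the derivative of the $L^2$ energy, Barbalat's lemma and Agmon's inequality.

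We keep the backstepping transformation and, up to exponentiation, the Lyapunov function, since the update law is built from them. Two observations shorten the rest.
\begin{enumerate}
\item The kernel is a power series in the coefficient, majorized by $ze^z$, where $z$ is half the $L^1$ norm of the coefficient. Termwise differentiation bounds its rate of change. The $L^1$ norm is also the one in which the update law is directly bounded.
\item The Lyapunov inequality makes the entire forcing of the target heat equation square integrable in space and time. The Cauchy--Schwarz inequality, applied to the sine coefficients of the state, then gives boundedness and uniform convergence together.
\end{enumerate}
The argument uses no lemma of \cite{bsk} and no other result of backstepping theory. It covers the whole range of gains stated in \cite{bsk}, whereas the estimates printed there reach only part of that range (see the end of Section~\ref{sec:main}).

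\paragraph{Adaptive PDE backstepping}
The Lyapunov design for parabolic plants is due to Krstic and Smyshlyaev \cite{ks}, and its logarithmic Lyapunov function goes back to Praly \cite{praly}. The version for a spatially varying coefficient with the exact kernel is in \cite[Chapter~11]{book}. Together with \cite{bsk}, it is the closest earlier work. The target system under an approximate kernel was derived for a known coefficient in \cite{kbs}, and the adaptive hyperbolic case was treated in \cite{lamarque}. More recent results concern other closed loops: event-triggered PDE-ODE cascades, with regulation in $L^2$ \cite{yuan}, and nonlinear hyperbolic PDEs with a passive identifier \cite{volterra}.

\paragraph{Kernel series and modal estimates}
Our tools are classical. The integral equation for the kernel and its iteration appear in \cite{sk} and, earlier, in the theory of transformation operators \cite{marchenko}. In the latter setting, Campos \cite[Propositions~19 and~20]{campos} proves a kernel bound and continuous dependence in terms of the $L^1$ norm of the potential. Reading an iteration as a power series in the potential is familiar from inverse spectral theory \cite{pt}. Eigenfunction expansions are a standard route to input-to-state estimates for parabolic PDEs; see, for example, \cite{kk}. The contribution here is their use to shorten the adaptive stability proof.

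\paragraph{Paper organization}
Section~\ref{sec:nominal} recalls the plant and the design. Section~\ref{sec:kernel} proves the one lemma we need. Section~\ref{sec:no} specifies the accuracy of the approximate kernel, and Section~\ref{sec:main} states and proves the theorem. The integration by parts behind the target system is written out in the appendix.

\paragraph{Notation}
Let $\rplus=[0,\infty)$ and $\mathcal{T}=\{(x,y):0\le y\le x\le1\}$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The $L^1$ and supremum norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. All norms are spatial, $u(t)$ stands for $u(\cdot,t)$, and the time argument is often dropped. Theorem and equation numbers in \cite{bsk,kbs} refer to the arXiv versions.

\section{Plant and nominal backstepping design}\label{sec:nominal}

The plant is
\begin{equation}\label{eq:plant}
u_t=u_{xx}+\lambda(x)u\quad(0<x<1),\qquad u(0,t)=0,\qquad u(1,t)=U(t).
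\end{equation}

\begin{assumption}\label{as:lambda}
The unknown coefficient $\lambda\in C([0,1])$ satisfies $\|\lambda\|_\infty\le\bar\lambda$ for a known $\bar\lambda>0$.
\end{assumption}

The backstepping kernel associated with a coefficient $a$ is the solution on $\mathcal{T}$ of
\begin{equation}\label{eq:kernel}
k_{xx}-k_{yy}=a(y)k,\qquad k(x,0)=0,\qquad k(x,x)=-\frac12\int_0^x a(s)\,ds.
\end{equation}
If $\lambda$ were known, one would take $a=\lambda$ and $U=\int_0^1k(1,y)u(y)\,dy$. The adaptive design takes instead an estimate $a=\hat\lambda(t)$, whose error we write as $\tilde\lambda=\lambda-\hat\lambda$. The estimate is kept in $[-\bar\lambda,\bar\lambda]$ by the projection
\begin{equation}\label{eq:proj}
\Proj(\phi,b)=\begin{cases}0,&|b|\ge\bar\lambda\text{ and }\phi b>0,\\ \phi,&\text{otherwise.}\end{cases}
\end{equation}
In \cite{bsk} the first case is written with $|b|=\bar\lambda$. The two definitions agree on $|b|\le\bar\lambda$, the range of estimates considered there. In the first case of \eqref{eq:proj} we have $\lambda(x)\phi\le\bar\lambda|\phi|\le b\phi$. Hence, for all real $\phi$ and $b$,
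\begin{equation}\label{eq:projprop}
|\Proj(\phi,b)|\le|\phi|,\qquad(\lambda(x)-b)\Proj(\phi,b)\ge(\lambda(x)-b)\,\phi.
\end{equation}

\section{The gain kernel as a power series}\label{sec:kernel}

For $(x,y)\in\mathcal{T}$, consider the characteristic rectangle
\[
Q(x,y)=\{(r,s):0\le r-s\le x-y\le r+s\le x+y\}\subset\{(r,s):0\le s\le r\le x\}.
\]
In the variables $\xi=x+y$ and $\eta=x-y$, the PDE in \eqref{eq:kernel} reads $4k_{\xi\eta}=ak$. Integrating over $Q(x,y)$ and inserting the boundary values gives the usual integral form of \eqref{eq:kernel},
\begin{equation}\label{eq:integral}
k=g_a+S_ak,
\end{equation}
where
\[
g_a(x,y)=-\frac12\int_{(x-y)/2}^{(x+y)/2}a(s)\,ds,\qquad
(S_ah)(x,y)=\frac12\iint_{Q(x,y)}a(s)h(r,s)\,ds\,dr.
\]
For $a\in L^1(0,1)$ and $h\in C(\mathcal{T})$, both functions are continuous on $\mathcal{T}$ and depend linearly on $a$.

\begin{lemma}[Bounds for the kernel and its derivative]\label{lem:kernel}
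For each $a\in L^1(0,1)$, equation \eqref{eq:integral} has a unique solution $\mathcal{K}(a)\in C(\mathcal{T})$. The map $\mathcal{K}:L^1(0,1)\to C(\mathcal{T})$ is continuously differentiable, and
\begin{equation}\label{eq:kernelbounds}
\|\mathcal{K}(a)\|_\infty\le\tfrac12\|a\|_1e^{\|a\|_1/2},\qquad
\|\mathcal{K}'(a)b\|_\infty\le\tfrac12e^{\|a\|_1}\|b\|_1\quad\text{for all }b\in L^1(0,1).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|g_a\|_\infty\le\frac12\|a\|_1$ and $|(S_ah)(x,y)|\le\frac12\|a\|_1\int_0^x\max_{0\le s\le r}|h(r,s)|\,dr$. Iterating the second bound gives
\begin{equation}\label{eq:product}
\|S_{a_1}\cdots S_{a_n}h\|_\infty\le\frac{\|h\|_\infty}{n!}\prod_{j=1}^n\frac{\|a_j\|_1}{2}.
\end{equation}
Thus the Neumann series for $(I-S_a)^{-1}$ converges, and the unique solution is
\[
\mathcal{K}(a)=\sum_{n\ge0}S_a^ng_a.
\]
Put $z=\|a\|_1/2$. The $n$th term has norm at most $z^{n+1}/n!$, which proves the first bound. Its derivative in the direction $b$ is the sum of the $n+1$ products obtained by replacing one $a$ by $b$. By \eqref{eq:product}, each has norm at most $\frac12\|b\|_1z^n/n!$. The series of derivatives therefore converges in operator norm, uniformly for $a$ in bounded sets, so $\mathcal{K}$ is $C^1$. The second bound follows from $\sum_{n\ge0}(n+1)z^n/n!=(1+z)e^z\le e^{2z}$.
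\end{proof}

\section{Accuracy of the neural operator approximation}\label{sec:no}

Along a trajectory, the exact kernel is $\breve k(t)=\mathcal{K}(\hat\lambda(t))$, and the chain rule gives $\breve k_t=\mathcal{K}'(\hat\lambda)\hat\lambda_t$. The controller uses an approximation $\hat k(x,y,t)$ produced by the neural operator. Its residuals in \eqref{eq:kernel} are
\begin{equation}\label{eq:residuals}
\delta_0(x,t)=2\frac{d}{dx}\big[\hat k(x,x,t)\big]+\hat\lambda(x,t),\qquad
\delta_1(x,y,t)=\hat k_{xx}-\hat k_{yy}-\hat\lambda(y,t)\hat k.
\end{equation}

\begin{assumption}[Accuracy $\epsilon$]\label{as:no}
For every $t\ge0$, $\hat k(t)\in C^2(\mathcal{T})$ and $\hat k(x,0,t)=0$. Each of the quantities
\begin{equation}\label{eq:accuracy}
\|\hat k-\breve k\|_\infty,\qquad\|\delta_0\|_\infty,\qquad\|\delta_1\|_\infty,\qquad\|\hat k_t-\breve k_t\|_\infty
\end{equation}
is at most $\epsilon$, the first three for every $t$ and the last for almost every $t$.
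\end{assumption}

This covers the approximations in \cite[Theorem~4]{bsk}. Because $\breve k$ has zero residuals, the accuracy requirement \cite[(62)]{bsk} says that the absolute values of the four functions in \eqref{eq:accuracy} have pointwise sum at most $\epsilon$. Spatial $C^2$ regularity and vanishing at $y=0$ are part of the kernel class \cite[(42)]{bsk}, and both are used for $\hat k$ in \cite[Appendix~C]{bsk}; see also \cite[Theorem~4]{kbs}. The stability theorem concerns any approximation of this accuracy, so the construction of one plays no part in its proof.

\section{Stability under the approximated gain kernel}\label{sec:main}

We use the constants $\bar k$ and $\bar l$ of \cite{bsk}, with two abbreviations:
\begin{equation}\label{eq:constants}
\bar k=\bar\lambda e^{2\bar\lambda}+\epsilon,\qquad\bar l=\bar ke^{\bar k},\qquad A=1+\bar k,\qquad B=1+\bar l.
\end{equation}

As in \cite{bsk}, the theorem concerns a given closed-loop solution on $\rplus$ and does not assert that one exists. We call $(u,\hat\lambda,\hat k)$ a \emph{solution} if it has the following properties, all of which a classical solution has.
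\begin{itemize}
\item For every $t\ge0$, $u(t)\in H^2(0,1)$ satisfies the boundary conditions, and $\hat\lambda(t)\in C([0,1])$.
\item As $L^2$-valued functions of time, $u$, $\hat\lambda$ and $\hat k$ are continuous on $\rplus$ and locally absolutely continuous on $(0,\infty)$. The differential equations hold for almost every $t$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:lambda} hold, and let $\epsilon\ge0$ and $\gamma>0$ satisfy
\begin{equation}\label{eq:mu}
\mu:=3\epsilon B+\gamma A^2B^2<\pi^2.
\end{equation}
Consider a solution of the plant \eqref{eq:plant} with the update law
\begin{align}
\hat\lambda_t(x,t)&=\Proj\big(\phi(x,t),\hat\lambda(x,t)\big),\label{eq:update}\\
\phi(x,t)&=\frac{\gamma\,u(x,t)}{1+\|w(t)\|^2}\left(w(x,t)-\int_x^1\hat k(y,x,t)w(y,t)\,dy\right),\label{eq:phi}\\
w(x,t)&=u(x,t)-\int_0^x\hat k(x,y,t)u(y,t)\,dy,\label{eq:w}
\end{align}
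and the controller
\begin{equation}\label{eq:control}
U(t)=\int_0^1\hat k(1,y,t)u(y,t)\,dy.
\end{equation}
Suppose that $\|\hat\lambda(0)\|_\infty\le\bar\lambda$ and that $\hat k$ satisfies Assumption~\ref{as:no}. Then $u$, $\hat\lambda$ and $\hat k$ are bounded uniformly in space and time, and
\begin{equation}\label{eq:regulation}
\lim_{t\to\infty}\|u(t)\|_\infty=0.
\end{equation}
Moreover, $\Gamma(t):=\|u(t)\|^2+\|\tilde\lambda(t)\|^2$ satisfies, for all $t\ge0$,
\begin{equation}\label{eq:stability}
\Gamma(t)\le R\big(e^{\rho\Gamma(0)}-1\big),\qquad R=\max\{\gamma,B^2\},\qquad\rho=\max\{1/\gamma,A^2\}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~4]{bsk}. The conditions there are $\epsilon<\epsilon^*$, which means $\epsilon B<1/12$, and $0<\gamma<\gamma^*=(\frac14-3\epsilon B)/(A^2B^2)$. Together they say that $\mu<1/4$.

\begin{proof}
\emph{Step 1: the transformation.}
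By \eqref{eq:proj}, $\hat\lambda\hat\lambda_t\le0$ wherever $|\hat\lambda|\ge\bar\lambda$. So $\|\max\{|\hat\lambda|-\bar\lambda,0\}\|^2$ is nonincreasing, and $\|\hat\lambda(t)\|_\infty\le\bar\lambda$ for all $t$. Lemma~\ref{lem:kernel} and Assumption~\ref{as:no} then give $\|\hat k\|_\infty\le\bar k$.

Write \eqref{eq:w} as $w=Tu$. The operator $T$ and its adjoint $T^*$ have norm at most $A$ on $L^2(0,1)$, and \eqref{eq:phi} reads
\begin{equation}\label{eq:phiT}
\phi=\frac{\gamma\,u\,T^*w}{1+\|w\|^2}.
\end{equation}
Since $|u(x)|\le|w(x)|+\bar k\int_0^x|u|$, Gronwall's inequality for $x\mapsto\int_0^x|u|$ gives $\|u\|_1\le e^{\bar k}\|w\|_1$. Hence $|u(x)|\le|w(x)|+\bar l\,\|w\|_1$, and
\begin{equation}\label{eq:inverse}
\|u\|\le B\|w\|,\qquad\|u\|_\infty\le B\|w\|_\infty.
\end{equation}

\emph{Step 2: the target system.}
Integration by parts (\ref{app:target}) gives
\begin{equation}\label{eq:target}
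w_t=w_{xx}+T(\tilde\lambda u)+\Delta,\qquad w(0,t)=w(1,t)=0,
\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta(x)=\delta_0(x)u(x)+\int_0^x\big(\delta_1-\hat k_t\big)(x,y)\,u(y)\,dy.
\end{equation}
By \eqref{eq:projprop}, \eqref{eq:phiT} and the Cauchy--Schwarz inequality,
\[
\|\hat\lambda_t\|_1\le\|\phi\|_1\le\frac{\gamma\|u\|\,\|T^*w\|}{1+\|w\|^2}\le\gamma AB.
\]
As $e^{\bar\lambda}\le1+\bar\lambda e^{\bar\lambda}\le A$, Lemma~\ref{lem:kernel} yields $\|\breve k_t\|_\infty\le\gamma A^2B$. With Assumption~\ref{as:no} and \eqref{eq:inverse}, we obtain
\begin{equation}\label{eq:Deltabound}
\|\Delta\|\le(3\epsilon+\gamma A^2B)\|u\|\le\mu\|w\|.
\end{equation}

\emph{Step 3: stability.}
Put
\[
p=\|w\|^2,\qquad q=\|\tilde\lambda\|^2/\gamma,\qquad E=(1+p)e^q.
\]
By \eqref{eq:projprop} and \eqref{eq:phiT},
\[
\frac{1+p}{\gamma}\langle\tilde\lambda,\hat\lambda_t\rangle\ge\langle\tilde\lambda u,T^*w\rangle=\langle T(\tilde\lambda u),w\rangle.
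\]
Combining this with \eqref{eq:target}, \eqref{eq:Deltabound} and Poincar\'e's inequality $\|w_x\|\ge\pi\|w\|$ gives, for almost every $t$,
\begin{align}
\dot E&=2e^q\Big(\langle w,w_t\rangle-\frac{1+p}{\gamma}\langle\tilde\lambda,\hat\lambda_t\rangle\Big)\nonumber\\
&\le2e^q\big(-\|w_x\|^2+\langle w,\Delta\rangle\big)\le-2(\pi^2-\mu)\|w\|^2.\label{eq:lyapunov}
\end{align}
So $E$ is nonincreasing and $\int_0^\infty\|w\|^2dt<\infty$. We also have $\Gamma\le R(p+q)$, $p+q\le\rho\Gamma$ and $1+p+q\le E\le e^{p+q}$. Therefore
\[
\Gamma(t)\le R\big(E(t)-1\big)\le R\big(E(0)-1\big)\le R\big(e^{\rho\Gamma(0)}-1\big),
\]
which is \eqref{eq:stability}.

\emph{Step 4: boundedness and regulation.}
The forcing $f=T(\tilde\lambda u)+\Delta$ in \eqref{eq:target} satisfies $\|f\|\le(2\bar\lambda AB+\mu)\|w\|$, so $\int_0^\infty\|f\|^2dt<\infty$. Let $w_n$ and $f_n$ be the coefficients of $w$ and $f$ in the orthonormal basis $\sqrt2\sin(n\pi x)$, $n\ge1$. Then
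\[
\|w(t)\|_\infty\le N(t):=\sqrt2\sum_{n\ge1}|w_n(t)|.
\]
For each $t\ge0$, $w(t)$ lies in $H^2(0,1)$ and vanishes at both ends. Hence $w_{xx}$ has the bounded sequence of coefficients $-n^2\pi^2w_n$. It follows that $N(t)$ is finite and that $\dot w_n=-n^2\pi^2w_n+f_n$. Variation of constants and the Cauchy--Schwarz inequality in time give
\[
|w_n(t)|\le e^{-\pi^2(t-s)}|w_n(s)|+\frac{1}{\sqrt2\,n\pi}\Big(\int_s^tf_n(\tau)^2d\tau\Big)^{1/2},\qquad0\le s\le t.
\]
Sum over $n$, using the Cauchy--Schwarz inequality, $\sum_n(n\pi)^{-2}\le1$ and Parseval's identity:
\begin{equation}\label{eq:N}
N(t)\le e^{-\pi^2(t-s)}N(s)+\Big(\int_s^\infty\|f(\tau)\|^2d\tau\Big)^{1/2}.
\end{equation}
Taking $s=0$ shows that $N$ is bounded. Taking $s=t/2$ then shows that $N(t)\to0$. By \eqref{eq:inverse}, $\|u(t)\|_\infty\le BN(t)$, so $u$ is bounded and \eqref{eq:regulation} holds. The bounds on $\hat\lambda$ and $\hat k$ were obtained in Step~1.
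\end{proof}

The function $E$ equals $e^{2V}$, where $V$ is the Lyapunov function of \cite{bsk}, and the cancellation in Step~3 is the one for which the update law was designed in \cite{ks,book}. The savings are in Lemma~\ref{lem:kernel} and Step~4.

These also settle three points in the argument printed in the arXiv version of \cite{bsk}. First, the bound $\gamma AB$ on $\hat\lambda_t$ is stated in $L^2$ in \cite[(94)]{bsk}, whereas the Cauchy--Schwarz inequality gives it in $L^1$. Lemma~\ref{lem:kernel} needs only the $L^1$ bound. Second, the estimates \cite[(95)--(97)]{bsk} carry a factor $e^{2\bar\lambda}$ that is absent from $\gamma^*$, so they cover only $\gamma<e^{-2\bar\lambda}\gamma^*$. The constant in \eqref{eq:kernelbounds} removes this factor. Third, the $H^1$ estimate there leaves out the terms containing $\tilde\lambda$. In Step~4 they are part of $f$.

\section{Conclusion}

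For a given closed-loop solution, a known bound on the reaction coefficient and a kernel satisfying Assumption~\ref{as:no}, the stability theorem of \cite{bsk} rests on three estimates: the product bound \eqref{eq:product}, the Lyapunov inequality \eqref{eq:lyapunov} and the sine series bound \eqref{eq:N}. They give all of its conclusions, with the same constants $R$ and $\rho$, under the condition $\mu<\pi^2$ in place of $\mu<1/4$.

\appendix
\section{Computation of the target system}\label{app:target}

Write $T=I-K$, where $(Ku)(x)=\int_0^x\hat k(x,y)u(y)\,dy$. The Leibniz rule shows that $Ku\in H^2(0,1)$, with
\[
(Ku)_{xx}=\hat k(x,x)u_x+\Big(\frac{d}{dx}\big[\hat k(x,x)\big]+\hat k_x(x,x)\Big)u+\int_0^x\hat k_{xx}(x,y)u(y)\,dy.
\]
Two integrations by parts, using $\hat k(x,0,t)=0$ and $u(0,t)=0$, give
\[
K(u_{xx})=\hat k(x,x)u_x-\hat k_y(x,x)u+\int_0^x\hat k_{yy}(x,y)u(y)\,dy.
\]
Subtracting these identities and using \eqref{eq:residuals}, we find
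\[
T(u_{xx}+\hat\lambda u)-w_{xx}
=\hat\lambda u-K(\hat\lambda u)+(Ku)_{xx}-K(u_{xx})
=\delta_0u+\int_0^x\delta_1(x,y)u(y)\,dy.
\]
Differentiating \eqref{eq:w} in time and inserting \eqref{eq:plant} gives
\[
w_t=T(u_{xx}+\hat\lambda u)+T(\tilde\lambda u)-\int_0^x\hat k_t(x,y)u(y)\,dy.
\]
The last two displays yield the PDE in \eqref{eq:target}, with $\Delta$ as in \eqref{eq:Delta}. Finally, $w(0,t)=u(0,t)=0$, and $w(1,t)=0$ by \eqref{eq:control}.

\end{document}
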